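# On the exact limits of adaptive confidence set estimation over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence balls in Gaussian regression with known noise level $\sigma$ and loss measured at the design points. Coverage is required on a compact convex class $\mathcal F^*$, and the expected diameter is evaluated on a convex subclass $\mathcal F$. Let $\nu$ be the largest of $\sigma$, the rate of estimation on $\mathcal F$, and the rate of testing the least favorable simple hypothesis in $\mathcal F^*$. For Besov classes, Juditsky and Lambert-Lacroix showed that the optimal diameter is of order $\nu$. We determine how far this result extends. The diameter $\sigma(\nu/\sigma)^{4/3}$ is always attainable in order, and $\sigma(\nu/\sigma)^{5/4}$ is attainable if $\mathcal F^*$ is symmetric. We construct classes, depending on the sample size, for which these orders cannot be improved. The bounds contain no logarithmic factors, and the constants do not depend on the dimension.

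**Key words:** Confidence sets, adaptive estimation, convex classes, minimax testing, tolerant testing

## 1 Introduction

Suppose that we observe

$$y_i=f(i/N)+w_i,\qquad i=1,\dots,N,\tag{1}$$

where the $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ variables and $\sigma_w$ is known. We want an $L_2$-ball which covers $f$ with prescribed probability for every $f$ in a large class $\mathcal F^*$, and which is small when $f$ lies in a subclass $\mathcal F$.

Juditsky and Lambert-Lacroix [11] found two obstacles to the construction of such a ball on Besov classes. Its diameter cannot be of smaller order than the minimax rate of estimation on $\mathcal F$, nor than the minimax rate of testing a simple hypothesis on $\mathcal F^*$. They also showed that the larger of these rates is attained. Results of the same kind hold in the unconstrained model [1, 14] and for Sobolev and Besov scales in several other models [4, 5, 16]; see also [9].

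Both obstacles make sense for any class, whereas the constructions in these papers use the geometry of the particular classes. It is thus natural to ask what the two rates say about confidence balls in general. We answer this question for convex classes.

### 1.1 Problem statement

We measure errors at the design points. Accordingly, we identify $f$ with the vector $N^{-1/2}(f(i/N))_{i\le N}$, whose Euclidean norm $|f|$ is the $L_2$-norm of the corresponding step function. Model (1) becomes

$$y=f+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N),\qquad \sigma=\sigma_w/\sqrt N .\tag{2}$$

Throughout, $\mathcal F\subseteq\mathcal F^*\subset\mathbf R^N$ are nonempty compact convex sets. We call $\mathcal F^*$ symmetric if $\mathcal F^*=-\mathcal F^*$. All procedures may be randomized.

**Definition 1 (Optimal diameter)** *A random ball $\hat{\mathcal B}$ of diameter $\hat\tau$ has level $1-\alpha$ on $\mathcal F^*$ if $P_f(f\in\hat{\mathcal B})\ge1-\alpha$ for all $f\in\mathcal F^*$. We put*
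$$\tau_\alpha(\mathcal F,\mathcal F^*)=\inf_{\hat{\mathcal B}}\ \sup_{f\in\mathcal F}E_f\hat\tau,$$
*the infimum being over all such balls.*

**Definition 2 (Rates of estimation and testing)** *Let*
$$\varphi(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\big(E_f|\hat f-f|^2\big)^{1/2}.$$
*For $f_0\in\mathcal F^*$, let $\rho(\mathcal F^*,f_0)$ be the infimum of those $t>0$ for which $f=f_0$ can be tested against $\{f\in\mathcal F^*:|f-f_0|\ge t\}$ with sum of maximal error probabilities at most $1/8$. We put*
$$\rho(\mathcal F^*)=\sup_{f_0\in\mathcal F^*}\rho(\mathcal F^*,f_0).$$

**Comment:** the rate of testing can depend strongly on $f_0$ [18]. We take the least favorable point, so the gaps found below do not come from a convenient choice of the null hypothesis.

### 1.2 Result summary

Let $\varphi(\mathcal F)\le\sigma\varepsilon$ and $\rho(\mathcal F^*)\le\sigma r$, where $\varepsilon,r\ge1$, and fix $\alpha\le1/4$. Up to constant factors, the largest possible value of $\tau_\alpha(\mathcal F,\mathcal F^*)/\sigma$, over all dimensions and all such pairs of classes, is

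1. $r\varepsilon^{1/3}$ for convex $\mathcal F^*$, when $1\le\varepsilon\le r^{3/2}$;
2. $r^{3/4}\varepsilon^{1/2}$ for symmetric convex $\mathcal F^*$, when $r\le\varepsilon\le r^{3/2}$.

When $\varepsilon\ge r^{3/2}$, the diameter $O(\sigma\varepsilon)$ is always attainable. The lower bounds are Propositions 1 and 2, and the upper bounds follow from Theorem 1.

In particular, with $\nu=\max\{\varphi(\mathcal F),\rho(\mathcal F^*),\sigma\}$, the best exponent in the inequality $\tau_\alpha\le C\sigma(\nu/\sigma)^a$ is $a=4/3$ for convex classes and $a=5/4$ for symmetric convex classes. For the Besov classes of [11] it is $a=1$.

Our lower bounds use a composite null hypothesis, as permitted by the general bound of Robins and van der Vaart [16]. The underlying problem is *tolerant testing*, in which the null hypothesis is a ball instead of a point. Tolerance is known to be costly in the $\ell_1$-norm, while in the Euclidean norm without constraints a tolerance proportional to the separation is free [6, 12]. Here the norm is Euclidean, and the cost comes from the constraint.

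Two recent papers are close in method. Jia and Polyanskiy [10] compare testing with estimation on orthosymmetric convex sets. Zheng and Wang [20] prove a converse to the second moment method for Gaussian shifts, and Lemma 1 below adapts their argument. These papers do not treat confidence sets.

## 2 Gaussian mixtures

We write $\gamma$ for the standard Gaussian law, and TV, KL and $W_2$ for the total variation distance, the Kullback–Leibler divergence and the quadratic Wasserstein distance. The letters $c,C$ denote positive absolute constants which may change from line to line.

For a bounded random vector $V$, let $\mathsf P_V$ be the law of $V+\xi$, where $\xi\sim\gamma$ is independent of $V$. Its density with respect to $\gamma$ is $L=EL_V$, where $L_v(z)=\exp(\langle v,z\rangle-|v|^2/2)$. If $V'$ is an independent copy of $V$, then

$$\int L^2d\gamma=Ee^{\langle V,V'\rangle},\qquad \mathrm{TV}(\mathsf P_V,\gamma)\le\tfrac12\big(Ee^{\langle V,V'\rangle}-1\big)^{1/2}.\tag{3}$$

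We use the following classical facts.

* If $Q$ has mean $b$ and density $p$ with respect to $\gamma$, then by [17] and, for smooth $p$, by [8],
$$|b|^2\le W_2^2(Q,\gamma)\le2\,\mathrm{KL}(Q\|\gamma)\le\int|\nabla p|^2p^{-1}d\gamma.\tag{4}$$
* If $\xi,\xi'\sim\gamma$ are jointly Gaussian with cross-covariance $I/2$, and $F,G\ge0$, then [3, 7]
$$EF(\xi)G(\xi')\ge\big(E\sqrt{F(\xi)}\big)^2\big(E\sqrt{G(\xi)}\big)^2.\tag{5}$$
* For probability measures $Q,Q'$,
$$\int g\,dQ'\le\mathrm{KL}(Q'\|Q)+\log\int e^g\,dQ.\tag{6}$$
* For two dominated families of laws, the minimum over tests of the sum of the maximal error probabilities is $1-\inf\mathrm{TV}(Q_0,Q_1)$, where $Q_0,Q_1$ range over finite mixtures from the two families [13].

## 3 Lower bounds for the diameter

In this section $0<\alpha\le1/4$ and $r\ge1$.

**Proposition 1** *Let $1\le\varepsilon\le r^{3/2}$ and $N\ge Cr^4\varepsilon^{4/3}$. There are compact convex classes $\mathcal F\subset\mathcal F^*\subset\mathbf R^N$ such that*
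$$\varphi(\mathcal F)\le\sigma\varepsilon,\qquad\rho(\mathcal F^*)\le C\sigma r,\qquad\tau_\alpha(\mathcal F,\mathcal F^*)\ge\tfrac14\,\sigma r\varepsilon^{1/3}.$$

**Proposition 2** *Let $r^{1/2}\le\varepsilon\le r^{3/2}$ and $N\ge Cr^3\varepsilon^2$. There are symmetric compact convex classes $\mathcal F\subset\mathcal F^*\subset\mathbf R^N$ such that*
$$\varphi(\mathcal F)\le\sigma\varepsilon,\qquad\rho(\mathcal F^*)\le C\sigma r,\qquad\tau_\alpha(\mathcal F,\mathcal F^*)\ge\tfrac14\,\sigma r^{3/4}\varepsilon^{1/2}.$$

**Comments:** take $\sigma_w=1$ and $\varepsilon=r=cN^{1/5}$ in Proposition 2. Both rates are then $O(N^{-3/10})$, but every confidence ball has maximal expected diameter at least $cN^{-1/4}$ on $\mathcal F$. The order $N^{-1/4}$ is attained on $\mathcal F$ by a ball which is valid on all of $\mathbf R^N$ [16]. Thus the knowledge that $f\in\mathcal F^*$ improves every test of a simple hypothesis by a power of $N$, and does not improve the order of the confidence ball at all. Proposition 1 gives the same conclusion with rates $O(N^{-5/16})$.

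In both examples a large undetectable component of $f$ is accompanied by a small detectable one. The small component is enough to reject any fixed null hypothesis. However, it also occurs alone, so it says little about the size of $f$.

## 4 A confidence ball attaining the bounds

Fix $r\ge1$. For $x\ge0$ put

$$\psi(x)=\begin{cases}x+rx^{1/3}&\text{in the general case},\\[2pt] x+r^{3/4}x^{1/2}+rx^{1/4}&\text{in the symmetric case}.\end{cases}\tag{7}$$

The function $\psi$ is increasing and concave. The main step is to pass from tests of simple hypotheses to tolerant tests.

**Proposition 3** *There is an absolute constant $C_0$ with the following property. Let $\sigma=1$, and let $K\ni0$ be compact and convex with $\rho(K)\le r$; for the second line of (7), assume also $K=-K$. If $\varepsilon\ge1$ and $D\ge C_0\psi(\varepsilon)$, then the hypotheses*
$$\theta\in K,\ |\theta|\le\varepsilon\qquad\text{and}\qquad\theta\in K,\ D\le|\theta|\le2D$$
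*can be tested from two independent $\mathcal N(\theta,I)$ observations with sum of maximal error probabilities at most $3/4$.*

If the maximal probability of error of the first kind of this test is $p$, its power is at least $p+1/4$. We can apply it to $n$ independent pairs and reject when the frequency of rejections exceeds $p+1/8$. By Hoeffding's inequality, both error probabilities of this *repeated test* are at most $e^{-n/32}$.

We describe the ball in units in which $\sigma=1$, assuming $\rho(\mathcal F^*)\le r$. For $l\ge1$ and $j\ge0$ define

$$n_l=\lceil32\log(4^l/\alpha)\rceil,\quad\lambda_l=2\sqrt{n_l},\quad a_\alpha=C_0\sup_{l\ge1}2^{-l}\lambda_l,\quad R_j=a_\alpha2^j\psi(1),$$

and let $x_j\ge1$ solve $\psi(x_j)=2^j\psi(1)$. Note that $a_\alpha\le C\sqrt{\log(2/\alpha)}$.

**Algorithm 1**

1. As in [11], draw $\zeta\sim\gamma$ and form the independent observations $y'=y+\zeta$ and $y''=y-\zeta$.
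2. Compute any estimate $\hat f=\hat f(y')\in\mathcal F^*$. Let $\bar f$ be a nearest point to $\hat f$ in a fixed finite $1$-net contained in $\mathcal F^*$. Put $K=\mathcal F^*-\bar f$ in the general case and $K=\mathcal F^*$ in the symmetric case.
3. For $1\le l\le j$, use further Gaussian randomization to split $(y''-\bar f)/\lambda_l$ into $2n_l$ observations which, given $y'$, are independent $\mathcal N((f-\bar f)/\lambda_l,I)$. Let $T_{jl}$ be the repeated test with $\varepsilon=x_{j-l}$ and $D=R_j/\lambda_l$.
4. Let $\hat J$ be the largest $j\ge1$ for which all of $T_{j1},\dots,T_{jj}$ reject, and $\hat J=0$ if there is none. Output the ball with center $\hat f$ and diameter $\hat\tau=4R_{\hat J}+2$.

**Theorem 1** *Let $\mathcal F^*$ be compact and convex with $\rho(\mathcal F^*)\le\sigma r$, $r\ge1$, and let $0<\alpha<1$. Let $\psi$ be given by (7), the second line being allowed if $\mathcal F^*$ is symmetric. Then*

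1. *the ball of Algorithm 1 has level $1-\alpha$ on $\mathcal F^*$;*
2. *for every $f\in\mathcal F^*$,*
$$E_f\hat\tau\le C\sigma\sqrt{\log(2/\alpha)}\ \psi\big(1+\sigma^{-1}E_f|\hat f-f|\big);\tag{8}$$
3. *for every compact convex $\mathcal F\subseteq\mathcal F^*$ with $\varphi(\mathcal F)\le\sigma\varepsilon$, $\varepsilon\ge1$,*
$$\tau_\alpha(\mathcal F,\mathcal F^*)\le C\sigma\sqrt{\log(2/\alpha)}\ \psi(\varepsilon).\tag{9}$$

**Comments:** for fixed $\alpha$, the bound (9) matches Proposition 1 in its whole range, and Proposition 2 for $r\le\varepsilon\le r^{3/2}$. The choice $\varepsilon=r$ gives the exponents $4/3$ and $5/4$. For symmetric classes with $\varepsilon\ll r$ we do not claim that the term $r\varepsilon^{1/4}$ is necessary.

The subclass $\mathcal F$ enters only through $\hat f$. By (8), one ball serves all the subclasses to which $\hat f$ adapts. The tests $T_{jl}$ come from a minimax theorem, and we make no claim about their computational cost.

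## 5 Proofs

By scaling we assume that $\sigma=1$.

### 5.1 Proof of Propositions 1 and 2

The two constructions differ in their parameters:

| | $D$ | $d$ | $B$ |
|---|---|---|---|
| Proposition 1 | $2r\varepsilon^{1/3}$ | $\lceil D^4/\varepsilon^2\rceil$ | $\varepsilon^2$ |
| Proposition 2 | $2r^{3/4}\varepsilon^{1/2}$ | $1$ | $D^2$ |

In both cases $D\ge2\max(\varepsilon,r)$. Put
$$m=\lceil D^2/r^2\rceil,\qquad n=\lceil10^4e^{2B}\rceil,\qquad k=\lceil C_1mB\rceil,\qquad N'=N-k,$$
where $C_1$ is a large absolute constant. The numbers $k$, $md$ and $m\log n$ are at most $CD^4$. By the assumption on $N$, we may suppose that $N'\ge10D^4+md+m\log n$.

Let $U$ be a $k\times2n$ matrix with independent symmetric entries $\pm k^{-1/2}$ and with columns $u_i$. Independently, let $V_1,\dots,V_n$ be independent, uniformly distributed linear isometries from $\mathbf R^d$ into $\mathbf R^{N'}$. For $z=(z_1,\dots,z_n)\in(\mathbf R^d)^n$ write $Vz=\sum_iV_iz_i$.

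The class $\mathcal F^*$ consists of the vectors $(\varepsilon Ux,\ DVz)$, where $x\in\mathbf R^{2n}$, $\sum_i|x_i|\le1$, and

* for Proposition 1, all $x_i\ge0$, and $|z_i|\le x_i$ for $i\le n$;
* for Proposition 2, $z_i=x_i$ for $i\le n$.

Both classes are compact and convex, and the second is symmetric. Let $\mathcal F=\{f\in\mathcal F^*:|f|\le\varepsilon\}$. The zero estimate shows that $\varphi(\mathcal F)\le\varepsilon$. We check that a suitable realization of $U$ and $V$ has the other two properties.

**The matrices.** Suppose that $k\ge Cm\log(2n)$, which holds for $C_1$ large. Then, with probability at least $0.9$, we have $|x|/2\le|Ux|\le2|x|$ for all $x$ with at most $m$ nonzero entries [2].

For fixed unit vectors $w$ and $z$ we have $Ee^{t\langle w,Vz\rangle}\le e^{t^2/(2N')}$. Take a union bound over sets of at most $m$ blocks and over $1/4$-nets of the corresponding spheres. It involves at most $n^m9^{md+N'}$ pairs $(w,z)$. It shows that, with probability at least $0.9$, $|Vz|\le C|z|$ for all $z$ with at most $m$ nonzero blocks.

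Now let $\sum|x_i|\le2$ and $\sum|z_i|\le2$. Order the entries, or the blocks, by decreasing norm and divide them into groups of $m$. The Euclidean norms of all groups but the first add up to at most $2/\sqrt m$. On the two events above we therefore have

$$|x|\le2|Ux|+10/\sqrt m,\qquad|Vz|\le C\big(|z|+1/\sqrt m\big).\tag{10}$$

**The rate of testing.** Let $f_0$ and $f$ in $\mathcal F^*$ be represented by $(x,z)$ and $(x',z')$, and write $f-f_0=(g_1,g_2)$. By (10),
$$|x'-x|\le2|g_1|/\varepsilon+10/\sqrt m .$$

For Proposition 1, let $T=\{i\le n:x_i>1/m\}$, and let $\Pi$ be the orthogonal projection onto the sum of the ranges of $V_i$, $i\in T$. It depends only on the chosen representation of $f_0$, and its rank is at most $md\le Cr^4$. For $i\notin T$ we use $|z_i'-z_i|\le2x_i+|x_i'-x_i|$, which gives
$$\Big(\sum_{i\le n,\ i\notin T}|z'_i-z_i|^2\Big)^{1/2}\le2/\sqrt m+|x'-x|.$$
For Proposition 2 the same inequality holds with $T=\emptyset$ and $\Pi=0$.

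In both cases (10) gives $|(I-\Pi)g_2|\le CD(|x'-x|+1/\sqrt m)$. Since $D/\sqrt m\le r$, we obtain

$$|f-f_0|\le C\Big(\frac D\varepsilon|g_1|+|\Pi g_2|+r\Big).\tag{11}$$

By Chebyshev's inequality, the chi-square test in dimension $q$ detects all means of norm at least $Cq^{1/4}$, with both error probabilities at most $1/32$. Apply it to the first component of $y-f_0$ and to the projection by $\Pi$ of the second, and reject if either test does. By (11),
$$\rho(\mathcal F^*)\le C\big(D\varepsilon^{-1}k^{1/4}+r\big)\le C\big(D^{3/2}B^{1/4}\varepsilon^{-1}r^{-1/2}+r\big)\le Cr.$$

**The diameter.** Let $\pi_0$ be uniform on the points $(\varepsilon u_i,0)$, $n<i\le2n$. These belong to $\mathcal F$. Let $\pi_1$ be the law of $(\varepsilon u_i,DV_i\omega)$, where $i$ is uniform on $\{1,\dots,n\}$. Here $\omega$ is uniform on the unit sphere of $\mathbf R^d$ for Proposition 1, and $\omega=1$ for Proposition 2. These points belong to $\mathcal F^*$ and have norm at least $D$.

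We compare the two mixtures by a soft covering argument (cf. [19]). Let $\ell_i$ be the density of the observation given $i$, with respect to $\gamma$. By (3), $\int\ell_i^2d\gamma\le e^{2B}$ for every $i$. For Proposition 1 this uses $Ee^{D^2\langle\omega,\omega'\rangle}\le e^{D^4/(2d)}$. The random functions $\ell_1,\dots,\ell_n$ are independent and identically distributed, so
$$E\int\Big|\frac1n\sum_{i\le n}\ell_i-E\ell_1\Big|\,d\gamma\le\frac{e^B}{\sqrt n}\le\frac1{100}.$$
The same holds for $\ell_{n+1},\dots,\ell_{2n}$.

The densities $E\ell_1$ and $E\ell_{n+1}$ correspond to the priors $(\varepsilon u_1,Dv)$ and $(\varepsilon u_1,0)$, where $v$ is uniform on the unit sphere of $\mathbf R^{N'}$ and independent of $u_1$. By (3), their total variation distance is at most $\frac12(e^{D^4/(2N')}-1)^{1/2}\le1/8$. By Markov's inequality, with probability at least $0.9$ the mixtures generated by $\pi_0$ and $\pi_1$ are within $1/4$ in total variation. Fix $U,V$ for which this and (10) hold.

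Consider any ball of level $1-\alpha$ on $\mathcal F^*$. Under $\pi_0$ it meets $\{|f|\le\varepsilon\}$ with probability at least $1-\alpha$. Under $\pi_1$ it meets $\{|f|\ge D\}$ with probability at least $1-\alpha$. Hence under $\pi_0$ it meets both sets with probability at least $1-2\alpha-1/4\ge1/4$. Its expected diameter under $\pi_0$ is at least $(D-\varepsilon)/4\ge D/8$. ∎

### 5.2 Proof of Proposition 3

If the required test does not exist, there are two priors of very different norms whose mixtures are close. From them we construct $f_0\in K$ and a random vector $X$ such that

$$f_0+X\in K\ \text{ and }\ |X|\ge cD/\sqrt m\ \text{ almost surely},\qquad\mathrm{TV}(\mathsf P_X,\gamma)\le1/2,\tag{12}$$

for a suitable integer $m$. By Definition 2, (12) implies $D\le Cr\sqrt m$.

The construction starts from an average of $m$ independent draws, as in Maurey's empirical method [15]. In the general case we then tilt the law of the average. In the symmetric case we subtract a second average which has nearly the same detectable part. We need three lemmas.

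For a bounded random vector $V$ and an event $A$, let $(V',A')$ be an independent copy, and put

$$\mathcal E(V;A)=E\big[1_A1_{A'}e^{\langle V,V'\rangle}\big]=\sum_{q\ge0}\frac{|E[1_AV^{\otimes q}]|^2}{q!}.\tag{13}$$

The series shows that $\mathcal E$ does not increase when $V$ is projected orthogonally or multiplied by an independent random sign.

**Lemma 1** *(i) Let $\xi\sim\gamma$ be independent of $V$. If $P(A\cap\{V+\xi\in\cdot\})\le B\gamma(\cdot)$, then $\mathcal E(V/2;A)\le B$. The event $A$ may depend on $\xi$.*

*(ii) For any joint law of $(V_i,A_i)_{i\le3}$ and any $A\subseteq A_1\cap A_2\cap A_3$,*
$$\mathcal E\big((V_1+V_2+V_3)/3;A\big)\le\max_i\mathcal E(V_i;A_i).$$

**Proof:** For (i) we adapt the proof of Theorem 2 in [20]. Let $p(V)=P(A|V)$ and $g=E[p(V)L_{V/2}]$, so that $\int g^2d\gamma=\mathcal E(V/2;A)$. Put $Z=(V+\xi)/2+\sqrt3\,\eta/2$ with an independent $\eta\sim\gamma$. The passage from $V+\xi$ to $Z$ preserves $\gamma$, hence $E[1_Ag(Z)^2]\le B\int g^2d\gamma$.

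Given $V$, apply (5) to $F(\xi)=P(A|V,\xi)$ and $G=g(V/2+\cdot)^2$. As $\sqrt F\ge F$, we get
$$E[1_Ag(Z)^2]\ge E\Big(p(V)\int gL_{V/2}\,d\gamma\Big)^2\ge\Big(\int g^2d\gamma\Big)^2.$$
This proves (i).

For (ii), convexity of the exponential bounds the left side by the average of the nine terms $E[1_{A_i}1_{A_j'}e^{\langle V_i,V_j'\rangle}]$. Expanding as in (13) and using the Cauchy–Schwarz inequality, each term is at most $(\mathcal E(V_i;A_i)\mathcal E(V_j;A_j))^{1/2}$. ∎

The next lemma says that a subgaussian signal whose mixture has divergence $\kappa$ from $\gamma$ becomes undetectable when divided by $C\kappa^{1/4}$. A deterministic signal would require division by $C\kappa^{1/2}$.

**Lemma 2** *Let $V$ be bounded, with $Ee^{\langle w,V\rangle}\le e^{|w|^2/2}$ for all $w$ and $\mathrm{KL}(\mathsf P_V\|\gamma)\le\kappa$, where $\kappa\ge1$. If $n\ge10\sqrt\kappa$ is an integer and $X=V/\sqrt{2n}$, then $\mathrm{TV}(\mathsf P_X,\gamma)\le1/2$.*

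**Proof:** Put
$$L=EL_X,\qquad g=\frac{\nabla L}{1+L},\qquad J=\int\frac{|\nabla L|^2}{1+L}\,d\gamma,\qquad\bar g(x)=Eg(x+\xi).$$
Since $\nabla L=E[XL_X]$, we have $E\langle X,\bar g(X)\rangle=J$ and $E|g(X+\xi)|^2\le J$. Moreover, $\bar g(x)=E[X'k(x,X')]$, where
$$k(x,x')=\int\frac{L_xL_{x'}}{1+L}\,d\gamma\le e^{\langle x,x'\rangle},\qquad Ek(x,X')\le1 .$$

Fix $x$ and let $b=2n\langle\bar g(x),X'\rangle-n|\bar g(x)|^2$. The subgaussian assumption gives $Ee^b\le1$. Taking expectations in the inequality $kb\le k\log k+e^b$, with $k=k(x,X')$, we find
$$n|\bar g(x)|^2\le\langle x,\bar g(x)\rangle+1.$$
Therefore $E|\bar g(X)|^2\le(J+1)/n$.

Let $Z_1,\dots,Z_{2n}$ be independent $\mathcal N(X,I)$ given $X$, and put
$$G=\frac1n\sum_{j\le n}g(Z_j),\qquad Y=\frac1{\sqrt n}\sum_{j>n}Z_j .$$
Then $E|G|^2\le(2J+1)/n$ and $E\langle G,Y\rangle=\sqrt n\,J$.

An orthogonal transformation turns $(Z_j)$ into $V+\xi$ and independent standard noise. Hence the divergence of its law from the standard Gaussian law is at most $\kappa$. The chain rule and (4) give $E|E[Y|Z_1,\dots,Z_n]|^2\le2\kappa$. By the Cauchy–Schwarz inequality,
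$$J^2\le2\kappa(2J+1)/n^2\le(2J+1)/50,$$
so $J\le1/2$.

By (4), the law with density $(1+L)/2$ has divergence at most $J/4$ from $\gamma$. Pinsker's inequality now gives $\mathrm{TV}(\mathsf P_X,\gamma)\le2\sqrt{J/8}\le1/2$. ∎

**Lemma 3** *Let $\varepsilon\ge1$ and $D\ge20\varepsilon$. Let $h,h_0$ be random vectors with $D/2\le|h|\le3D$ and $|h_0|\le2\varepsilon$. Let $\xi\sim\gamma$ be independent of $h$, and $\xi_0\sim\gamma$ independent of $h_0$. Suppose that*
$$h+\xi=h_0+\xi_0\quad\text{on an event }A_0\text{ with }P(A_0)\ge1/2.\tag{14}$$
*Let $\mu$ be the law of $h$ given $A_0$, and $\bar h$ its mean. Put $S=\sum_{j=1}^m(h_j-\bar h)$ with independent $h_j\sim\mu$. Then*
$$W_2(\mathsf P_S,\gamma)\le3m+2\varepsilon\sqrt m,\qquad E|S|^2\ge mD^2/8,\qquad E|S|^4\le Cm^2D^4.\tag{15}$$

**Proof:** Conditioning on $A_0$ changes the underlying law by at most $\log2$ in divergence. By the chain rule, the law of $\xi$ given $h$ and $A_0$ has average divergence at most $\log2$ from $\gamma$. By (4), the law of $h+\xi$ given $A_0$ is thus within $\sqrt{2\log2}$ of $\mu*\gamma$ in $W_2$.

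The same holds for $h_0$ and its conditional law $\mu_0$. By (14), $W_2(\mu*\gamma,\mu_0*\gamma)\le3$. In particular $|\bar h|\le2\varepsilon+3\le D/4$. The two moment bounds follow from this and independence.

The distance $W_2$ does not increase when both laws are centered, or when both are convolved with the same law. Replace the summands of $S$, one at a time, by centered draws from $\mu_0$. This moves $\mathsf P_S$ by at most $3m$. The resulting sum has second moment at most $4m\varepsilon^2$, which gives the first bound. ∎

We return to the proposition. Suppose that the test does not exist. By the minimax theorem of Section 2, there are finitely supported priors $\pi_0,\pi_1$ on the two hypotheses whose mixtures are within $1/4$ in total variation. Maximal coupling gives triples $(\theta_i,Y_i,Z_i)$, $i=0,1$, on one probability space. Here $\theta_i\sim\pi_i$, the vectors $Y_i,Z_i$ are independent $\mathcal N(\theta_i,I)$ given $\theta_i$, and

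$$P(Y_0=Y_1,\ Z_0=Z_1)\ge3/4.\tag{16}$$

We have $D\ge C_0\varepsilon$. The constant $C_0$ is chosen last, and no other constant depends on it.

#### The general case

Apply Lemma 3 with $h=\theta_1$, $h_0=\theta_0$, the noises of $Z_1,Z_0$, and $m=\lceil\varepsilon^{2/3}\rceil$. Then $W_2(\mathsf P_S,\gamma)\le5m^2$. Convexity of the divergence gives $\mathrm{KL}(Q*\gamma\|Q'*\gamma)\le W_2^2(Q,Q')/2$ for any $Q,Q'$. Hence
$$\mathrm{KL}(\mathsf P_{S/\sqrt2}\|\gamma)=\mathrm{KL}(\mathsf P_S*\gamma\,\|\,\gamma*\gamma)\le13m^4 .$$

Let $\ell$ be the density of $\mathsf P_{S/\sqrt2}$ with respect to $\gamma$, and let $\eta\sim\gamma$ be independent of $S$. Then $E\log^+\ell(S/\sqrt2+\eta)\le13m^4+1$. By (15) and the Paley–Zygmund and Markov inequalities, the event
$$A=\big\{|S|\ge\sqrt mD/4,\ \ \log\ell(S/\sqrt2+\eta)\le Cm^4\big\}$$
has probability at least $c$ for a suitable $C$. Let $Q$ be the law of $S$ given $A$. Lemma 1(i) yields

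$$\iint e^{\langle x,x'\rangle/8}\,Q(dx)Q(dx')\le e^{Cm^4}.\tag{17}$$

We now tilt $Q$ to make it subgaussian. Let $\Lambda(w)=\log\int e^{\langle w,x\rangle}Q(dx)$. As $Q$ has bounded support, $\Lambda(w)-8|w|^2$ attains its maximum at some $w_*$. Let $S_*$ have the law $Q_*(dx)=e^{\langle w_*,x\rangle-\Lambda(w_*)}Q(dx)$. Its mean is $b=16w_*$, and maximality gives
$$Ee^{\langle w,S_*-b\rangle}\le e^{8|w|^2}\ \text{ for all }w,\qquad\mathrm{KL}(Q_*\|Q)=\langle w_*,b\rangle-\Lambda(w_*)\le|b|^2/32 .$$

Apply (6) to $Q_*\otimes Q_*$ and $Q\otimes Q$. By (17), $|b|^2/8\le|b|^2/16+Cm^4$. Thus

$$|b|\le Cm^2,\qquad\mathrm{KL}(Q_*\|Q)\le Cm^4.\tag{18}$$

Let $\mathsf Q$ and $\mathsf Q_*$ be the laws of $x/4+\eta$ for $x\sim Q$ and $x\sim Q_*$, with independent noise, and let $L=d\mathsf Q/d\gamma$. By (6), (3), (17) and (18),
$$\mathrm{KL}(\mathsf Q_*\|\gamma)=\mathrm{KL}(\mathsf Q_*\|\mathsf Q)+\int\log L\,d\mathsf Q_*\le2\,\mathrm{KL}(Q_*\|Q)+\log\int L^2d\gamma\le Cm^4 .$$
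Centering a law does not increase its divergence from $\gamma$. So Lemma 2 applies to $V=(S_*-b)/4$, with an integer $n$ such that $m^2\le n\le Cm^2$. It gives $\mathrm{TV}(\mathsf P_X,\gamma)\le1/2$ for
$$X=\beta\,\frac{S_*-b}m,\qquad\beta=\frac m{4\sqrt{2n}}\in[c,1].$$

The vector $\bar h+S_*/m$ is an average of points of $K$, so it belongs to $K$. Its mean $f_0=\bar h+b/m$ also belongs to $K$, and by convexity $f_0+X\in K$. Finally, $m^{3/2}\le3\varepsilon\le3D/C_0$, so for $C_0$ large (18) gives $|S_*-b|\ge\sqrt mD/8$.

This proves (12). Hence $D\le Cr\varepsilon^{1/3}$, which contradicts $D\ge C_0\psi(\varepsilon)$ for $C_0$ large.

#### The symmetric case

*Step 1: a prior with controlled inner products.* Let $u$ be an independent uniform variable, and let $\vartheta(y,u)$ have the posterior law of $\theta_0$ given $Y_0=y$. Put
$$h=\theta_1-\vartheta(Y_1,u),\quad h_0=\theta_0-\vartheta(Y_0,u),\quad\xi=Z_1-\theta_1,\quad\xi_0=Z_0-\theta_0 .$$
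Then $h\in2K$. These vectors satisfy the norm and independence conditions of Lemma 3, and $h+\xi=h_0+\xi_0$ on the event in (16).

The vector $h_0$ is the difference of the two standard Gaussian vectors $Y_0-\vartheta(Y_0,u)$ and $Y_0-\theta_0$. By the Cauchy–Schwarz inequality, $Ee^{\langle w,h_0\rangle}\le e^{2|w|^2}$.

With an independent $\eta\sim\gamma$, let $R=\varepsilon^{-1/2}(h_0+\xi_0)+(1-1/\varepsilon)^{1/2}\eta$, and let $\ell_0$ be its density with respect to $\gamma$. Since $|h_0|\le2\varepsilon$,
$$E\ell_0(R)=Ee^{\langle h_0,h_0'\rangle/\varepsilon}\le e^8 .$$
Let $A_0$ be the intersection of the event in (16) with $\{\ell_0(R)\le4e^8\}$. Then $P(A_0)\ge1/2$. On $A_0$ we have $R=h/\sqrt\varepsilon+\xi^\circ$, where $\xi^\circ=\varepsilon^{-1/2}\xi+(1-1/\varepsilon)^{1/2}\eta$ is standard Gaussian and independent of $h$. Lemma 1(i) gives $\mathcal E(h/(2\sqrt\varepsilon);A_0)\le4e^8$.

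Multiply $h,h_0,\xi,\xi_0$ by a common independent random sign, keeping the event $A_0$. The conditions of Lemma 3 still hold. The law $\mu$ is now symmetric, is supported on $2K$, and satisfies

$$\iint e^{\langle x,x'\rangle/(4\varepsilon)}\mu(dx)\mu(dx')\le C.\tag{19}$$

*Step 2: the covariance.* Let $\Sigma$ be the covariance of $\mu$, and $\Pi$ its spectral projection onto the eigenvalues larger than $\varepsilon^{-2}$. Write $\|\cdot\|_F$ for the Frobenius norm. We claim that

$$\operatorname{tr}\Pi\Sigma\le C\varepsilon^2,\qquad\|(I-\Pi)\Sigma\|_F\le C.\tag{20}$$

Put $\Gamma=\Pi+\varepsilon^2(I-\Pi)\Sigma$ and
$$a=\operatorname{tr}\Gamma\Sigma=\operatorname{tr}\Pi\Sigma+\varepsilon^2\|(I-\Pi)\Sigma\|_F^2 .$$
Then $0\preceq\Gamma\preceq I$ and $\|\Gamma\|_F^2\le\varepsilon^2a$. Evaluate the quadratic form of $\Gamma$ at both sides of (14), and take expectations given $A_0$. Since $P(A_0)\ge1/2$, the Cauchy–Schwarz inequality gives
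$$E\big[|\xi^T\Gamma\xi-\operatorname{tr}\Gamma|\ \big|\ A_0\big]\le2\|\Gamma\|_F,\qquad E\big[|\langle\Gamma h,\xi\rangle|\ \big|\ A_0\big]\le\sqrt{2a}.$$
For the second bound we wrote $\langle\Gamma h,\xi\rangle$ as $|\Gamma h|$ times a standard normal variable. The same bounds hold for $h_0,\xi_0$, with $4\varepsilon^2$ in place of $a$. Therefore
$$a\le4\varepsilon^2+4\sqrt2\,\varepsilon+2\sqrt{2a}+4\varepsilon\sqrt a .$$
Hence $a\le C\varepsilon^2$, which is (20).

*Step 3: averaging.* With an absolute constant $M\ge4$ to be fixed in Step 5, take

$$m=\big\lceil\max\{M\sqrt\varepsilon,\ (\varepsilon^4/D^2)^{1/3}\}\big\rceil,\tag{21}$$

and let $S$ be as in Lemma 3. Here $\bar h=0$.

Put $v_j=(I-\Pi)h_j$ and $G=\langle v_1,v_2\rangle$. The variable $G$ is symmetric. By (20), $EG^2\le C$, and by (13) and (19), $Ee^{|G|/(4\varepsilon)}\le C$. As $m^2\ge16\varepsilon$,
$$Ee^{G/m^2}-1\le m^{-4}E\big[G^2e^{|G|/(16\varepsilon)}\big]\le m^{-4}(EG^2)^{1/2}\big(E[G^2e^{|G|/(8\varepsilon)}]\big)^{1/2}\le C\varepsilon m^{-4}.$$
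By (3), $\mathrm{TV}(\mathsf P_{v_1/m},\gamma)\le C\sqrt\varepsilon/m^2$. Removing the $m$ independent summands one at a time, we obtain

$$\mathrm{TV}\big(\mathsf P_{(I-\Pi)S/m},\gamma\big)\le C\sqrt\varepsilon/m\le C/M.\tag{22}$$

*Step 4: cancellation.* Let $W=\Pi(S+\delta\zeta)$, where $\zeta\sim\gamma$ is independent and $\delta=C_2\varepsilon/D$. By (20), we can fix the absolute constant $C_2$ so that the mutual information satisfies
$$2\,\mathcal I(S;W)\le\delta^{-2}E|\Pi S|^2\le mD^2/64 .$$
Let $\tilde S$ be a conditionally independent copy of $S$ given $W$, and put $\hat S=E[S|W]$. We show that $S-\tilde S$ is still large.

Take a new independent $\xi\sim\gamma$. Given $S+\xi$, draw $\xi_*\sim\gamma$ according to an optimal coupling for $W_2$. Then $W$ and $\xi_*$ are independent given $S$. By (4) and data processing, $E|E[\xi_*|W]|^2\le2\,\mathcal I(S;W)$. Consequently
$$E|\hat S|^2=E\langle\hat S,\xi_*\rangle+E\langle\hat S,S+\xi-\xi_*\rangle\le\big(E|\hat S|^2\big)^{1/2}\Big(\frac{\sqrt mD}8+3m+2\varepsilon\sqrt m\Big).$$

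By (21), $m\le2M\varepsilon$. Thus the last bracket is at most $\sqrt mD/4$ if $C_0$ is large in terms of $M$. By (15),
$$E|S-\tilde S|^2=2\big(E|S|^2-E|\hat S|^2\big)\ge mD^2/8,\qquad E|S-\tilde S|^4\le Cm^2D^4 .$$
The Paley–Zygmund inequality gives

$$P\big(|S-\tilde S|\ge\sqrt mD/4\big)\ge c_1,\tag{23}$$

where $c_1>0$ does not depend on $M$.

*Step 5: conclusion.* Put
$$V_1=\frac{(I-\Pi)S}{2m},\qquad V_2=-\frac{(I-\Pi)\tilde S}{2m},\qquad V_3=\frac{\Pi(S-\tilde S)}{2m}.$$
Fix $M$ so that the right side of (22) is at most $c_1/6$. Add independent standard Gaussian noise to $2V_1$, and accept the result $z$ with probability $\min(1,1/\ell(z))$, where $\ell$ is its density with respect to $\gamma$. The event $A_1$ of acceptance has probability at least $1-c_1/6$, and Lemma 1(i) gives $\mathcal E(V_1;A_1)\le1$. Define $A_2$ in the same way for $V_2$.

The vector $\Pi(S-\tilde S)$ is the difference of $W-\Pi\tilde S$ and $W-\Pi S$, each of law $\mathcal N(0,\delta^2\Pi)$. Hence $Ee^{\langle w,V_3\rangle}\le\exp(\delta^2|w|^2/(2m^2))$. By (20), the event $A_3=\{|V_3|^2\le C\varepsilon^2/m\}$ has probability at least $1-c_1/6$ for a suitable $C$. Conditioning on the independent copy and using (21), we get
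$$\mathcal E(V_3;A_3)\le\exp\big(C\delta^2\varepsilon^2/m^3\big)\le\exp\big(C\varepsilon^4/(D^2m^3)\big)\le C.$$

Let $A$ be the intersection of $A_1,A_2,A_3$ and the event in (23). Then $P(A)\ge c_1/2$. Let $H$ have the law of $(V_1+V_2+V_3)/3=(S-\tilde S)/(6m)$ given $A$. Since $S/m$ and $\tilde S/m$ belong to $2K$, we have $H\in K$. Also $|H|\ge D/(24\sqrt m)$, and Lemma 1(ii) gives $Ee^{\langle H,H'\rangle}\le C$.

By Jensen's inequality, $X=\beta H$ satisfies $Ee^{\langle X,X'\rangle}\le C^{\beta^2}\le2$ for a small absolute constant $\beta$. By (3), this proves (12) with $f_0=0$.

Thus $D\le Cr\sqrt m$. According to which term dominates in (21), either $D\le Cr\varepsilon^{1/4}$ or $D^{4/3}\le Cr\varepsilon^{2/3}$. In both cases $D\le C\psi(\varepsilon)$, a contradiction for $C_0$ large. ∎

### 5.3 Proof of Theorem 1

Condition on $y'$ and put $h=f-\bar f$. Since $\lambda_l\ge2$, in both cases $h/\lambda_l\in K$. Also $\rho(K)\le r$ and $R_j/\lambda_l\ge C_0\psi(x_{j-l})$, so Proposition 3 applies. Therefore $T_{jl}$ rejects with probability at most $\alpha4^{-l}$ if $|h|\le x_{j-l}$. It accepts with probability at most $\alpha4^{-l}$ if $R_j\le|h|\le2R_j$.

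**Proof of the bound (8).** Let $k\ge0$ be the least integer with $x_k\ge|h|$. For $j>k$, the test $T_{j,j-k}$ rejects with probability at most $4^{-(j-k)}$. Hence $\hat J$ is almost surely finite, and
$$E[R_{\hat J}\,|\,y']\le R_k+\sum_{j>k}4^{-(j-k)}R_j=2R_k\le4a_\alpha\psi(1+|h|).$$
Since $|h|\le|\hat f-f|+1$, the bound (8) follows from the concavity of $\psi$.

**Coverage.** The ball covers $f$ whenever $|h|\le2R_{\hat J}$. This always holds if $|h|\le2R_0$. Otherwise $R_j\le|h|\le2R_j$ for some $j\ge1$. Then all the tests $T_{jl}$ reject, and so $\hat J\ge j$, with probability at least $1-\alpha\sum_{l\ge1}4^{-l}\ge1-\alpha$.

**Proof of the bound (9).** Fix $f_1\in\mathcal F$. For $f\in\mathcal F$, the vector $f_1+(y'-f_1)/\sqrt2$ is an observation with unit noise of the point $f_1+(f-f_1)/\sqrt2\in\mathcal F$. Apply a nearly minimax estimate to it, undo the contraction, and project onto $\mathcal F^*$. This gives $\hat f(y')$ with $\sup_{f\in\mathcal F}E_f|\hat f-f|\le2\varepsilon$, and (9) follows from (8). ∎

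## References

[1] Y. Baraud, Confidence balls in Gaussian regression, *Ann. Statist.*, **32**, 528–551, 2004.

[2] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.*, **28**, 253–263, 2008.

[3] C. Borell, Positivity improving operators and hypercontractivity, *Math. Z.*, **180**, 225–234, 1982.

[4] A. Bull, R. Nickl, Adaptive confidence sets in $L^2$, *Probab. Theory Related Fields*, **156**, 889–919, 2013.

[5] T. Cai, M. Low, Adaptive confidence balls, *Ann. Statist.*, **34**, 202–228, 2006.

[6] C. Canonne, A. Jain, G. Kamath, J. Li, *The price of tolerance in distribution testing*, arXiv:2106.13414.

[7] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.*, **280**, 643–689, 2015.

[8] L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.*, **97**, 1061–1083, 1975.

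[9] M. Hoffmann, O. Lepski, Random rates in anisotropic regression, *Ann. Statist.*, **30**, 325–396, 2002.

[10] Z. Jia, Y. Polyanskiy, *Testing and estimation in orthosymmetric Gaussian sequence model*, arXiv:2507.16734.

[11] A. Juditsky, S. Lambert-Lacroix, *On nonparametric confidence set estimation*, preprint, 2001; *Math. Methods Statist.*, **12**, 410–428, 2003.

[12] L. Kania, T. Manole, L. Wasserman, S. Balakrishnan, *Testing imprecise hypotheses*, arXiv:2510.20717.

[13] C. Kraft, Some conditions for consistency and uniform consistency of statistical procedures, *Univ. California Publ. Statist.*, **2**, 125–141, 1955.

[14] K.-C. Li, Honest confidence regions for nonparametric regression, *Ann. Statist.*, **17**, 1001–1008, 1989.

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] J. Robins, A. van der Vaart, Adaptive nonparametric confidence sets, *Ann. Statist.*, **34**, 229–253, 2006.

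[17] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.*, **6**, 587–600, 1996.

[18] Y. Wei, M. Wainwright, The local geometry of testing in ellipses: tight control via localized Kolmogorov widths, *IEEE Trans. Inform. Theory*, **66**, 5110–5129, 2020.

[19] A. Wyner, The common information of two dependent random variables, *IEEE Trans. Inform. Theory*, **21**, 163–179, 1975.

[20] Z. Zheng, Y. Wang, *Adaptive minimax detection of heterogeneous Gaussian blocks*, arXiv:2612.47594.
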